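# Exact Traffic Maps from Link Counts Alone for Generic Mixtures of Gravity Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under fixed routing, low matrix rank does not suffice to infer origin-destination traffic from link counts. This paper shows that low tensor rank does. Nominal traffic is modeled as a sum of $r$ gravity models with time-varying weights and generic factors. The counts are noise-free and include the total ingress and egress of each node. For every routing matrix, recovery is governed by one integer $c$. Under destination-based single-path routing on $N$ nodes and $L$ used links, $c$ is the cycle rank $L-N+1$. The traffic is identifiable if $r\le c$. It is not identifiable if $r\ge c+2$, unless the counts already determine every traffic matrix. A deterministic algorithm with polynomially many arithmetic operations recovers it whenever $r(r-1)/2\le c$. No flow sampling, routing change or incoherence condition is needed.

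With slack in these inequalities and enough time slots, both positive results extend to $k$ anomalies per slot. The anomalies may have any size, provided they are fixed independently of the factors and leave each node quiet for $r+1$ consecutive slots. On duplex networks routed as above with at most $h$ hops, the algorithm handles $r\le\sqrt N$ together with $k\le N/(15rh)$. Finally, an exact polynomial algorithm reaching $r=c^{1/2+\epsilon}$ for all routing matrices would solve planted quadratic systems from subquadratically many equations.

**Keywords:** Network tomography, gravity model, low-rank tensor, identifiability, nominal and anomalous traffic.

## I. Introduction

Routing, capacity planning and attack mitigation all depend on knowing how much traffic each origin sends to each destination. A network with $N$ nodes has $N^2$ origin-destination (OD) flows but typically only $O(N)$ links. Whether the flows can be inferred from the link loads has been the central question of network tomography since [2].

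Three kinds of data may be available: (D1) loads on backbone links; (D2) loads on access links, which give the total traffic entering and leaving at each node; and (D3) direct flow counts. Routers report (D1) and (D2) routinely, and both are called *link counts* here. Collecting (D3) is costly.

Earlier work fills the gap between $O(N)$ and $N^2$ in several ways. Independence assumptions identify rates or distributions of flows, but not their realized values [2], [3]. Deliberate routing changes supply additional equations [4]. Tomogravity builds a rank-one *gravity* matrix from (D2) and corrects it using (D1) [5]. Low-rank-plus-sparse methods recover anomalies from link loads, but leave the nominal flows undetermined [6].

Mardani and Giannakis [1] showed that this last limitation is inherent in the matrix model, because vectors in the routing nullspace can be added without raising the rank [1, Lemma 1]. They therefore used (D3), and gave incoherence conditions for exact recovery. They left open which realistic networks meet such conditions and how few flow counts suffice. They also suggested tensor models as a way forward.

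The present work takes up that suggestion. Nominal traffic is modeled as a superposition of $r$ gravity components, or equivalently as an origin × destination × time tensor of canonical polyadic (CP) rank at most $r$. This is a stronger assumption than low matrix rank. CP models have been used to interpolate backbone traffic [7], and transport planners calibrate gravity models from link counts [8]. For noise-free counts and generic factors, the following results hold for *every* routing matrix, in terms of an integer $c$ defined in Section III.

1. Link counts identify the traffic if $r\le c$, and this threshold is tight to within one (Theorem 1 and Lemma 1).
2. Linear algebra recovers the traffic in polynomial time if $\binom r2\le c$ (Theorem 2).
3. Both guarantees extend, under explicit stronger inequalities, to sporadic anomalies that may affect every time slot.

In addition, improving the exponent in the second result for all routing matrices would give a new method for solving quadratic systems (Proposition 2).

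Known guarantees for compressed CP tensors use random, generic or specially designed measurements [9]–[11], and a routing matrix is none of these. The closest algorithmic work finds points of an algebraic variety in their linear span [12], [13]. For a variety in $n$ dimensions cut out by $p$ quadrics, the guarantee in [13, Thm. 2] covers $r\le p/n$ points. It is sharpened in [14] for uncompressed rank-one matrices. Here the links supply only $p=c$ quadrics in $n=2N-1+c$ dimensions, so that bound is below one. Moreover, the linearized system on which those methods rely can be singular. The main new step, Lemma 2, shows that the part of its solution which *is* determined always suffices.

Several ingredients are borrowed. Anomaly-free uniqueness follows from the classical trisecant lemma [15], and related uniqueness results appear in [13], [16]. Linearizing quadrics on the data span goes back to [12]. Differentiating a kernel vector at a point of maximal rank is a device from [17], [18]. Multiplication matrices are standard in polynomial system solving [19], and rank tests on small blocks were used to locate uncorrupted entries in [20].

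Section II states the problem, and Section III introduces $c$. Section IV gives the guarantees and the basic algorithm, which Section V extends to anomalies. Section VI treats computational limits, Section VII discusses practical issues, and Section VIII concludes. The theorems are proved in the Appendix.

*Notation:* $\mathbf 1$ is an all-ones vector, $e_i$ is a canonical basis vector, $\odot$ is the entrywise product, and $[n]:=\{1,\dots,n\}$. The symbols $U_I$, $W_J$ and $E_{IJ}$ denote submatrices with rows in $I$ or columns in $J$.

## II. Preliminaries and Problem Statement

Consider a directed network with $N\ge2$ nodes and $L$ backbone links. Traffic in slot $t\in[T]$ is an $N\times N$ matrix $X_t+A_t$, where $X_t$ is nominal and $A_t$ is anomalous. Rows index origins and columns index destinations. The $N$ local flows on the diagonal are included, as in the Internet-2 data of [1].

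Let $R\in\mathbb R^{L\times N^2}$ be the known, fixed routing matrix, and write $\mathcal R(Z):=R\,\mathrm{vec}(Z)$. Unless stated otherwise, $R$ is an arbitrary real matrix. Let $h$ be the largest number of nonzero entries in a column of $R$. With $\bar{\mathcal R}(Z):=(Z\mathbf 1,\ Z^\top\mathbf 1,\ \mathcal R(Z))$, the ingress, egress and backbone counts are

$$(p_t,q_t,y_t)=\bar{\mathcal R}(X_t+A_t),\qquad t\in[T].\tag{1}$$

Each of the $2N+L$ coordinates in (1) is called a *counter*. The first $2N$ are the *access counters*.

The nominal traffic is

$$X_t=\sum_{i=1}^r w_{it}\,u_iv_i^\top=U\,\mathrm{diag}(w_t)\,V^\top,\qquad \mathbf 1^\top u_i=\mathbf 1^\top v_i=1.\tag{2}$$

Component $i$ has origin profile $u_i$, destination profile $v_i$, and volume $w_{it}$ in slot $t$. The *factors* are $U,V\in\mathbb R^{N\times r}$ and $W=[w_1,\dots,w_T]\in\mathbb R^{r\times T}$. A sequence has *CP rank at most $r$* if it has the form (2) with arbitrary real factors, normalized or not.

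The anomalies $A=\{A_t\}$ are *$k$-sporadic* if:

- (a1) each $A_t$ has at most $k$ nonzero entries; and
- (a2) each node has $r+1$ consecutive slots in which it is the origin of no anomaly, and $r+1$ consecutive slots in which it is the destination of none.

The quiet windows are unknown and may differ across nodes. Thus no slot needs to be free of anomalies, and bursts may last for most of the horizon.

The phrase *for almost all factors* means outside a Lebesgue-null set that may depend on $R$ and $A$. Such a statement holds with probability one if the normalized factors have a joint density and are independent of $A$. Densities supported on positive factors are allowed.

Given (1), $R$, $r$ and $k$, the goal is to recover $X=\{X_t\}$.

## III. Gravity Mixtures and the Cycle Rank

The traffic perturbations invisible to the access counters form the space

$$\mathcal Z:=\{Z:\ Z\mathbf 1=0,\ Z^\top\mathbf 1=0\}.$$

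It has dimension $(N-1)^2$ and is spanned by the matrices $xy^\top$ with $x,y\perp\mathbf 1$. Define

$$c=c(R):=\dim\mathcal R(\mathcal Z)=\operatorname{rank}\bar{\mathcal R}-(2N-1).\tag{3}$$

This is the number of independent equations that the backbone adds to the access counts. The map $\bar{\mathcal R}$ is injective exactly when $c=(N-1)^2$. For any linear map $\Pi$ on $\mathbb R^L$,

$$c(\Pi R)\ge c(R)-\dim\ker\Pi.\tag{4}$$

**Proposition 1.** *Let the network be connected, and let the routing obey flow conservation. Then $c\le L-N+1$. Equality holds if each link $\ell=(a_\ell,b_\ell)$ has a destination $d_\ell$ such that the route from $a_\ell$ to $d_\ell$ is $\ell$ followed by the route from $b_\ell$ to $d_\ell$.*

*Proof.* Let $B$ be the incidence matrix, with columns $e_{a_\ell}-e_{b_\ell}$. Flow conservation says that $B\,\mathcal R(Z)=Z\mathbf 1-Z^\top\mathbf 1$. Hence $\mathcal R(\mathcal Z)\subseteq\ker B$, which has dimension $L-N+1$.

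Under the additional hypothesis, $\mathcal R\big((e_{a_\ell}-e_{b_\ell})e_{d_\ell}^\top\big)=e_\ell$. Given $z\in\ker B$, put $Z=\sum_\ell z_\ell(e_{a_\ell}-e_{b_\ell})e_{d_\ell}^\top$. Then $Z^\top\mathbf 1=0$, $Z\mathbf 1=Bz=0$ and $\mathcal R(Z)=z$. ∎

With local flows using no backbone link, equality holds for every destination-based single-path routing once unused links are discarded. It also holds for minimum-hop multipath routing on a simple graph, by taking $d_\ell=b_\ell$. If the links are duplex, then $L\ge2(N-1)$, so $c\ge N-1$ in both cases.

The next lemma limits the number of components that can be resolved.

**Lemma 1.** *Let $c<(N-1)^2$ and $r\ge c+2$. For almost all factors, infinitely many sequences of CP rank at most $r$ have the same counts as $X$. If the factors of $X$ are positive, theirs can be taken positive too.*

*Proof.* Consider vectors $\alpha\in\mathbb R^r$ supported on $[c+2]$ with $\mathbf 1^\top\alpha=1$. They form an affine space of dimension $c+1$. Define

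$$\phi(\alpha):=(U\alpha)(V\alpha)^\top-U\,\mathrm{diag}(\alpha)V^\top\in\mathcal Z.$$

Then $\phi(e_1)=0$, and the derivative of $\phi$ at $e_1$ along $e_j-e_1$ is $-(u_j-u_1)(v_j-v_1)^\top$.

Rank-one matrices span $\mathcal Z$, and $c+1\le\dim\mathcal Z$. So for some $(U,V)$, and hence for almost all, these $c+1$ derivatives are linearly independent and their images span $\mathcal R(\mathcal Z)$. By the implicit function theorem, $\mathcal R(\phi(\alpha))=0$ on a curve through $e_1$. Since $\phi$ is an immersion at $e_1$, it is nonzero at all other nearby points of this curve. For such $\alpha$, the sequence

$$X_t+\frac{w_{1t}}{\alpha_1}\phi(\alpha)=\frac{w_{1t}}{\alpha_1}(U\alpha)(V\alpha)^\top+\sum_{i\ge2}\Big(w_{it}-\frac{w_{1t}\alpha_i}{\alpha_1}\Big)u_iv_i^\top$$

differs from $X$ and has the same counts. Its factors tend to those of $X$ as $\alpha\to e_1$. ∎

## IV. Reconstruction Guarantees

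### A. Identifiability

**Theorem 1.** *Fix any routing matrix $R$.*

*(a) Let $A=0$, $T\ge r$ and $r\le c$. For almost all factors, $X$ is the only sequence of CP rank at most $r$ that produces the counts.*

*(b) Fix any $k$-sporadic $A$, and suppose that*

$$r+2k\le c,\qquad r+4k\le N,\qquad T>2rN.$$

*For almost all factors, the following holds. If $\tilde X$ has CP rank at most $r$, $\tilde A$ is $k$-sporadic, and $\tilde X+\tilde A$ produces the counts, then $\tilde X=X$.*

The uniqueness is global, and the competing solutions need not be generic. Without anomalies, Lemma 1 and Theorem 1 leave only $r=c+1$ undecided.

### B. Main Result

**Theorem 2.** *Fix any routing matrix $R$. A deterministic algorithm, using a number of arithmetic operations and zero tests polynomial in $N$, $L$ and $T$, recovers $X$ from the counts (1) for almost all factors in each of the following cases.*

*(a) $A=0$, $T\ge r$ and $\binom r2\le c$.*

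*(b) $A$ is any fixed $k$-sporadic sequence with $k\ge1$, and*

$$\text{(I)}\ \ \binom r2+(r+1)kh\le c,\qquad \text{(II)}\ \ 5k(2r+1)\le N,\qquad \text{(III)}\ \ T\ge2r.$$

**Remark 1 (Satisfiability).** The conditions on $R$ are checked by computing one rank and counting nonzero entries. On a duplex network with equality in Proposition 1, conditions (I) and (II) follow from

$$r\le\sqrt N,\qquad k\le \frac{N}{15rh}.$$

Indeed, these give $\binom r2\le(N-1)/2$, $(r+1)kh\le2N/15\le(N-1)/2$, and $5k(2r+1)\le15rk\le N$. Case (a) applies to small networks as well. Any such network with 11 nodes has $c\ge10$, which permits five components.

**Remark 2 (Anomaly maps).** Subtracting the nominal counts gives $\bar{\mathcal R}(A_t)$ exactly. Locating anomalies then becomes the same task as if the nominal traffic were known in advance. That task need not have a unique solution for every $R$. It is immediate if the anomalies in a slot are known to have distinct origins, distinct destinations and distinct amplitudes: each residual ingress count is matched with the equal residual egress count.

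### C. Reconstruction Algorithm

Suppose that $A=0$ and $T=r$. Longer horizons are covered by windows of $r$ slots. Put $P:=[p_1,\dots,p_r]$, $Q:=[q_1,\dots,q_r]$ and $s:=P^\top\mathbf 1$. Then $P=UW$, $Q=VW$ and $s=W^\top\mathbf 1$. Consequently,

$$X_t=PG_tQ^\top,\qquad G_t:=W^{-1}\mathrm{diag}(w_t)W^{-\top}.\tag{5}$$

The unknown $r\times r$ matrix $G_t$ solves the linear system

$$G=G^\top,\qquad Gs=e_t,\qquad \mathcal R(PGQ^\top)=y_t.\tag{6}$$

The first two constraints leave $\binom r2$ unknowns. The third need not determine them, even when $c$ is much larger. For instance, if the rows of $R$ read the $N$ flows leaving one origin, then $c=N-1$, yet they impose at most $r-1$ further independent equations.

Let $\mathcal K$ be the solution space of the homogeneous version of (6), and set

$$\mathcal A:=\{a\in\mathbb R^r:\ Ga=0\ \text{ for all }G\in\mathcal K\}.$$

For $a\in\mathcal A$, the product $G_ta$ can be computed from any solution of (6). One suitable $a$ turns out to determine all of $G_t$.

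> **Algorithm 1: Recovery without anomalies**
>
> **input** $R$, $P$, $Q$, $y_1,\dots,y_r$.
>
> **[S1]** For each $t\in[r]$, find any solution $\hat G_t$ of (6). Find a basis $a_0,\dots,a_{m-1}$ of $\mathcal A$.
>
> **[S2]** For $\theta=1,\dots,r^3$, form $a=\sum_j\theta^ja_j$, the matrix $M=[\hat G_1a,\dots,\hat G_ra]$, and $\Psi=[s,M^\top s,\dots,(M^\top)^{r-1}s]$. Stop as soon as $\Psi$ is invertible.
>
> **return** $\hat X_t=P\,[e_t,Me_t,\dots,M^{r-1}e_t]\,\Psi^{-1}Q^\top$ for $t\in[r]$.

## V. Incorporating Anomalies

Theorem 2(a) holds for every $R$. Links that cannot be cleaned of anomalies may therefore be dropped, at the cost given by (4). Only the access counters must all be restored.

The nominal readings of each counter lie in the row space of $W$. Algorithm 2 first finds this space from the corrupted ingress counts. It then uses the space to recognize uncorrupted windows.

> **Algorithm 2: Recovery with $k$-sporadic anomalies**
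>
> **input** $R$, $r$, $k$ and the counts (1). Put $\tilde P=[p_1,\dots,p_T]$.
>
> **[S1]** Choose $5k$ disjoint blocks $I\subset[N]$ of size $2r+1$. For each block $I$ and each $t\in[T]$, compute the kernel of $\tilde P_{IJ}$ with $J=[2r]\cup\{t\}$. Pad its vectors with zeros to length $T$. Let $\mathcal D$ be the sum of these kernels. Let $\hat W$ be the matrix with row space $\mathcal D^\perp$ whose first $r$ columns form the identity.
>
> **[S2]** A counter *passes* on a window $J$ of $r+1$ consecutive slots if its readings on $J$ lie in the row space of $\hat W_J$. If it passes on some $J$, replace its readings by the vector in the row space of $\hat W$ that agrees with them on $J$. Delete from $R$ the links that never pass.
>
> **[S3]** Run Algorithm 1 on the remaining counters and the slots $[r]$, obtaining $\hat X_1,\dots,\hat X_r$.
>
> **return** $\hat X_t=\sum_{j=1}^r\hat W_{jt}\hat X_j$ for $t\in[T]$.

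## VI. Computational Limits

Identifiability holds up to $r=c$, whereas Algorithm 1 is guaranteed only up to about $\sqrt{2c}$. The gap is tied to a familiar problem.

In the planted problem $\mathrm{MQ}(r,m)$, one is given symmetric $r\times r$ matrices $S_1,\dots,S_m$. They satisfy $x^\top S_jx=0$ for an unknown $x=(1,x_2,\dots,x_r)^\top$, which is to be found. Instances are parametrized by $x_2,\dots,x_r$ and by the entries of the $S_j$ other than $(1,1)$. An arithmetic circuit with real constants *solves* the problem if it outputs $x$ on almost all instances.

**Proposition 2.** *Let $N=T=r$, $A=0$ and $L\le(r-1)^2$. Suppose an algorithm uses at most $\sigma$ arithmetic operations and comparisons to map $R$ and the counts to $X$. Suppose it is correct for every $R$ in a nonempty open set and almost all factors. Then $\mathrm{MQ}(r,L+r-1)$ is solved by a circuit of size $\sigma+\mathrm{poly}(r)$.*

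*Proof.* The algorithm has finitely many computation paths. One of them is followed, with the correct output, on a set of tuples $(R,U,V,W)$ of positive measure. This path is a circuit whose output equals $X$ as a rational function of $(R,U,V,W)$.

Take an instance of $\mathrm{MQ}(r,L+r-1)$, and introduce the following auxiliary parameters:

- vectors $\xi_2,\dots,\xi_r$ and $g_1,\dots,g_L$ in $\mathbb R^r$;
- skew-symmetric $r\times r$ matrices $K_1,\dots,K_L$;
- $r\times r$ matrices $P,Q$ with $P^\top\mathbf 1=Q^\top\mathbf 1=:s$.

For $\ell\le L$, subtract from $S_\ell$ a combination of $S_{L+1},\dots,S_{L+r-1}$ so that the resulting form $\bar S_\ell$ also vanishes at $\xi_2,\dots,\xi_r$. The required linear system is generically invertible, because a quadratic form can take arbitrary values on a basis. Define the $\ell$th row of $R$, reshaped as a matrix $R_\ell$, by

$$P^\top R_\ell Q=\bar S_\ell+K_\ell+sg_\ell^\top.\tag{7}$$

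Let $\Xi$ have columns $x,\xi_2,\dots,\xi_r$, rescaled so that $s^\top\Xi=\mathbf 1^\top$. Put $U=P\Xi$, $V=Q\Xi$ and $W=\Xi^{-1}$. By (7), $u_i^\top R_\ell v_i=g_\ell^\top\Xi e_i$. The traffic with these factors therefore has access counts $P,Q$, and its readings on link $\ell$ are $g_\ell^\top$. Thus $R$ and all the counts are computed without knowing $x$.

Almost every tuple $(R,U,V,W)$ arises in this way. To see this, take $\Xi=W^{-1}$ and let $P,Q,g_\ell$ be the counts. For $\ell\le L$, let $S_\ell$ and $K_\ell$ be the symmetric and skew parts of $P^\top R_\ell Q-sg_\ell^\top$. Choose the other $r-1$ forms generically among those vanishing at $x$.

It follows that composing the circuit with this construction introduces no division by the zero function. This remains true when the auxiliary parameters are fixed at generic constants.

The composed circuit returns $X_1$, and hence $P^{-1}X_1Q^{-\top}=\Xi\,\mathrm{diag}(w_1)\Xi^\top$. Multiplying by a nonzero vector orthogonal to $\xi_2,\dots,\xi_r$ gives a generically nonzero multiple of $x$. Dividing by its first entry gives $x$. ∎

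An open set of routing matrices with $c=L$ is obtained by splitting all flows over $L+1$ parallel trunks and reading $L$ of them. Extending Theorem 2(a) to $r\le c^{1/2+\epsilon}$ would therefore give polynomial-size circuits for $\mathrm{MQ}(r,m)$ with $m=O(r^{2-\delta})$, for some $\delta>0$. The linearization methods of algebraic cryptanalysis reach polynomial time only when $m$ is of order $r^2$ [21].

This is a reduction and not an unconditional lower bound. It does not exclude better algorithms for special routings, or approximate algorithms.

## VII. Practical Considerations

### A. Partial flow counts

A flow monitored in all slots adds one row to $R$, which raises $c$ by at most one. As long as $c<(N-1)^2$, some flow does raise it, because the coordinate functionals span the dual of $\mathcal Z$.

Let $A=0$, $T\ge r$ and $c<r\le(N-1)^2$. By Theorem 1(a) and Lemma 1, the least number of permanently monitored flows giving generic identifiability is $r-c$ or $r-c-1$. For $r\le c$ it is zero.

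### B. Distance effects and absent local flows

Suppose each $X_t$ in (2) is multiplied entrywise by a known nonnegative matrix $\Delta\ne0$. This can model decay with distance, or a zero diagonal. Theorem 1(a) remains true among models with positive $U,V$, with $c$ replaced by

$$\dim\{\bar{\mathcal R}(\Delta\odot Z):Z\in\mathbb R^{N\times N}\}-(2N-1).$$

Only one step of the proof changes, namely that a component is determined by its row and column sums. Let $Z=\Delta\odot uv^\top$ and $\tilde Z=\Delta\odot\tilde u\tilde v^\top$ have positive factors and the same sums. On the support of $\Delta$, $\log(z_{od}/\tilde z_{od})$ is a function of $o$ plus a function of $d$. Hence $\sum(z_{od}-\tilde z_{od})\log(z_{od}/\tilde z_{od})=0$. Every term is nonnegative, so $Z=\tilde Z$. Theorem 2 is not claimed for this variant.

### C. Noisy counts

Algorithm 1 branches only on whether rational functions of the data vanish. It therefore follows the same branch for almost all factors, and that branch can be found beforehand on synthetic data. Along it, the output is a rational function of the counts that is regular at the exact counts.

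Small errors of size $\varepsilon$ in the counts thus cause errors $O(\varepsilon)$ in the output. No bound on the implied constant is proved here, and no noise guarantee is given for Algorithm 2.

## VIII. Conclusions and Future Work

For generic mixtures of gravity models, noise-free access and backbone counts can replace flow measurements altogether. Under destination-based single-path routing, the number of identifiable components equals the cycle rank $c$ to within one, unless the counts determine all traffic outright. About $\sqrt{2c}$ components can be recovered by linear algebra. Sporadic anomalies are tolerated under explicit counting conditions.

Open questions include the case $r=c+1$, efficient recovery beyond $\sqrt{2c}$ for shortest-path routing, and quantitative noise bounds. No experiments are reported here, and how many gravity components real traffic needs remains an empirical question.

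## Appendix: Proof of the Main Results

### A. Separating the Components

Let $\Lambda:=\{Z\in\mathbb R^{r\times r}:Z=Z^\top,\ Z\mathbf 1=0\}$. It has dimension $\binom r2$ and is spanned by the matrices $zz^\top$ with $z\perp\mathbf 1$. Since $U^\top\mathbf 1=V^\top\mathbf 1=\mathbf 1$, the formula

$$\Phi_{U,V}(Z):=\mathcal R(UZV^\top)$$

defines a linear map from $\Lambda$ to $\mathcal R(\mathcal Z)$. Let $\mathcal C_{U,V}\subseteq\mathbf 1^\perp$ be the sum of the column spaces of all $Z\in\ker\Phi_{U,V}$.

**Lemma 2.** *Let $R$ be any real matrix with $c(R)\ge\binom r2$. For almost all normalized $(U,V)$, one has $e_i-e_j\notin\mathcal C_{U,V}$ for all $i\ne j$.*

*Proof.* There is nothing to prove for $r=1$, so let $r\ge2$.

*Step 1: all pairs behave alike.* On a nonempty Zariski-open set of pairs $(U,V)$, the map $\Phi_{U,V}$ has maximal rank. After shrinking this set, Cramer's rule gives a basis of the kernel that depends rationally on $(U,V)$.

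The statement $e_i-e_j\in\mathcal C_{U,V}$ then compares the ranks of two matrices whose entries are rational functions. For each pair $(i,j)$, its truth value is therefore constant on a smaller nonempty Zariski-open set $\mathcal O$. Intersecting finitely many copies of $\mathcal O$ makes it invariant under simultaneous permutations of the columns of $U$ and $V$.

Such a permutation permutes the coordinates of $\mathcal C_{U,V}$, so the truth value does not depend on the pair. If the statement is false, the lemma is proved. Suppose instead that it is true. Then

$$\mathcal C_{U,V}=\mathbf 1^\perp\quad\text{for all }(U,V)\in\mathcal O.\tag{8}$$

*Step 2: the image depends on $V$ alone.* Fix $(U,V)\in\mathcal O$ and $Z\in\ker\Phi_{U,V}$. Take $g\in\mathbb R^r$ and $x\in\mathbb R^N$ with $x\perp\mathbf 1$. The matrix $U(\tau)=U+\tau xg^\top$ is normalized.

The rational basis of the kernel gives a smooth curve $Z(\tau)\in\ker\Phi_{U(\tau),V}$ with $Z(0)=Z$. Differentiating $\mathcal R(U(\tau)Z(\tau)V^\top)=0$ at $\tau=0$ yields

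$$\mathcal R\big(x\,(VZg)^\top\big)=-\Phi_{U,V}\big(\dot Z(0)\big).$$

By (8), the vectors $Zg$ span $\mathbf 1^\perp$. Thus the image of $\Phi_{U,V}$ contains

$$\mathcal I_V:=\operatorname{span}\{\mathcal R(x(Vz)^\top):\ x\perp\mathbf 1,\ z\perp\mathbf 1\}.$$

The reverse inclusion holds because $\Phi_{U,V}(zz^\top)=\mathcal R((Uz)(Vz)^\top)$, and $Uz\perp\mathbf 1$ whenever $z\perp\mathbf 1$. Hence $\operatorname{im}\Phi_{U,V}=\mathcal I_V$ on $\mathcal O$.

*Step 3: the image is everything.* The matrices $Z$ are symmetric, so Step 2 also applies with the roles of $U$ and $V$ exchanged. On $\mathcal O$, the image therefore depends on $U$ alone as well.

Fix $(U_0,V_0)\in\mathcal O$. For every normalized $V$ near $V_0$,

$$\mathcal I_V=\operatorname{im}\Phi_{U_0,V}=\operatorname{im}\Phi_{U_0,V_0}.$$

As $V$ varies, $v_1-v_2$ fills an open subset of $\mathbf 1^\perp\subset\mathbb R^N$. So $\operatorname{im}\Phi_{U_0,V_0}$ contains $\mathcal R(xy^\top)$ for all $x,y\perp\mathbf 1$, and equals $\mathcal R(\mathcal Z)$.

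Thus $\Phi_{U_0,V_0}$ has rank $c\ge\dim\Lambda$. Its kernel is zero, and so $\mathcal C_{U_0,V_0}=\{0\}$. This contradicts (8). ∎

### B. Proof of Theorem 2(a)

It suffices to treat $T=r$. Assume that $W$ is invertible and that the conclusion of Lemma 2 holds.

The substitution $Z=WGW^\top$ satisfies $Z\mathbf 1=WGs$ and $UZV^\top=PGQ^\top$. It therefore maps $\mathcal K$ bijectively onto $\ker\Phi_{U,V}$. Also, $Ga=0$ if and only if $ZW^{-\top}a=0$. Hence $\mathcal A=W^\top\mathcal C_{U,V}^\perp$.

For $a\in\mathcal A$, put $\lambda=W^{-\top}a$. Since $\hat G_t-G_t\in\mathcal K$,

$$\hat G_ta=G_ta=W^{-1}\mathrm{diag}(w_t)\lambda=W^{-1}\mathrm{diag}(\lambda)We_t.$$

Therefore $M=W^{-1}\mathrm{diag}(\lambda)W$, and

$$(M^\top)^js=W^\top\mathrm{diag}(\lambda)^j\mathbf 1.\tag{9}$$

So $\Psi$ is $W^\top$ times the Vandermonde matrix of $\lambda$. It is invertible exactly when the entries of $\lambda$ are distinct.

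By Lemma 2, no difference $\lambda_i-\lambda_j$ with $i\ne j$ vanishes on all of $\mathcal A$. In [S2], each such difference is thus a nonzero polynomial in $\theta$ of degree less than $r$. Together they have at most $\binom r2(r-1)<r^3$ roots, so [S2] finds an invertible $\Psi$.

Finally, (5) and (9) give

$$G_t(M^\top)^js=W^{-1}\mathrm{diag}(\lambda)^jw_t=M^je_t.$$

Hence $G_t\Psi=[e_t,Me_t,\dots,M^{r-1}e_t]$, and the output is $PG_tQ^\top=X_t$. Every step is Gaussian elimination or a matrix product of polynomial size. ∎

### C. Proof of Theorem 2(b)

Let $\mathbb F$ be the countable field generated by the entries of $R$ and $A$. Assume that the entries of $W$ and of the first $N-1$ rows of $U$ and $V$ are algebraically independent over $\mathbb F$. This excludes a null set. Independence then also holds for any other choice of $N-1$ rows. Two consequences are used below.

- (g1) Any $r$ columns of $W$, and any $r$ rows of $U$, are linearly independent.
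- (g2) If $|J|=r+1$, the row space of $W_J$ contains no nonzero vector with entries in $\mathbb F$.

For (g2), append such a vector to $W_J$ as a row. The determinant is then a nonzero polynomial over $\mathbb F$ in the entries of $W_J$, so it does not vanish.

Write $\tilde P=UW+E$, where $E=[A_1\mathbf 1,\dots,A_T\mathbf 1]$.

*Step 1: $\mathcal D\subseteq\ker W$.* Take $I$ and $J$ as in [S1]. Let $C$ be a right inverse of $W_J$ with entries in $\mathbb F(W)$. The space $\mathcal E:=E_{IJ}(\ker W_J)$ is defined over $\mathbb F(W)$, and has dimension at most $r+1$.

The $(2r+1)\times r$ matrix $U_I+E_{IJ}C$ has algebraically independent entries over $\mathbb F(W)$. It therefore has rank $r$, and its column space meets $\mathcal E$ only in zero.

Write any $z\in\ker\tilde P_{IJ}$ as $z=Cg+z_0$, with $z_0\in\ker W_J$. Then

$$0=\tilde P_{IJ}z=(U_I+E_{IJ}C)g+E_{IJ}z_0.$$

Hence $g=0$ and $z\in\ker W_J$.

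*Step 2: $\mathcal D^\perp$ is the row space of $W$.* Call a slot *clean* for a block $I$ if none of its anomalies originates in $I$. By (a1), each slot is unclean for at most $k$ blocks.

Call $I$ *good* if at most $r/2$ slots in $[2r]$ are unclean for it. There are at most $2rk$ unclean slot-block pairs with the slot in $[2r]$, so fewer than $4k$ blocks fail to be good. Each slot $t$ is therefore clean for some good block $I$.

Let $J_I$ be the set of slots in $[2r]$ that are clean for $I$. Then $\mathcal D$ contains every vector of $\ker W$ supported on $J_I\cup\{t\}$. So any $x\in\mathcal D^\perp$ agrees on $J_I\cup\{t\}$ with $W^\top\beta$, for some $\beta\in\mathbb R^r$.

Any two good blocks share at least $r$ clean slots in $[2r]$. By (g1), $\beta$ is the same for all $t$, and $x=W^\top\beta$. Together with Step 1, this proves the claim. In particular, $\hat W=W_{[r]}^{-1}W$.

*Step 3: cleaning and reconstruction.* The readings of a counter are a vector in the row space of $W$ plus an anomalous contribution with entries in $\mathbb F$. By (g2), the counter passes on $J$ exactly when this contribution vanishes on $J$. In that case, (g1) shows that [S2] restores its nominal readings in every slot.

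By (a2), every access counter passes on some window. At most $(r+1)kh$ backbone links carry an anomaly in the first $r+1$ slots, and all the others pass.

The retained submatrix $R_0$ depends only on $R$ and $A$. By (4) and (I), $c(R_0)\ge\binom r2$. Theorem 2(a), applied to $R_0$, shows that [S3] returns $X_1,\dots,X_r$ for almost all factors.

Since $w_t=\sum_j\hat W_{jt}w_j$, also $X_t=\sum_j\hat W_{jt}X_j$. The algorithm solves polynomially many linear systems of polynomial size. ∎

### D. Proof of Theorem 1

The following classical result is used.

**Lemma 3 (Trisecant lemma [15, Prop. 2.6]).** *Let $\mathcal X\subset\mathbb C^n$ be an irreducible variety that is a cone and spans $\mathbb C^n$. Let $r\le n-\dim\mathcal X$. For all $(\eta_1,\dots,\eta_r)$ in a nonempty Zariski-open subset of $\mathcal X^r$, the $\eta_i$ are linearly independent, and their span meets $\mathcal X$ only in their scalar multiples.*

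*Part (a).* Let $\mathcal X$ be the Zariski closure of $\{\bar{\mathcal R}(uv^\top):u,v\in\mathbb C^N\}$. It is an irreducible cone of dimension at most $2N-1$. By (3), it spans a space of dimension $2N-1+c$.

Put $\eta_i=\bar{\mathcal R}(u_iv_i^\top)$ and $H=[\eta_1,\dots,\eta_r]$. Multiples of the points coming from real normalized $u,v$ are Zariski dense in $\mathcal X$. So the conclusion of Lemma 3 holds for almost all $(U,V)$. Assume also that $W$ has rank $r$.

Let $\tilde X$ have the same counts as $X$, with factors $\tilde U,\tilde V,\tilde W$, and define $\tilde H$ likewise. Then $\tilde H\tilde W=HW$ has rank $r$. The columns of $\tilde H$ thus form a basis of the column space of $H$. By Lemma 3, each column $\bar{\mathcal R}(\tilde u_i\tilde v_i^\top)$ equals $\gamma\eta_j$ for some $j$ and some $\gamma\ne0$.

A rank-one matrix $Z$ with nonzero total is determined by its row and column sums:

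$$Z=\frac{(Z\mathbf 1)(Z^\top\mathbf 1)^\top}{\mathbf 1^\top Z\mathbf 1}.$$

Hence $\tilde u_i\tilde v_i^\top=\gamma u_jv_j^\top$. Each $\tilde X_t$ therefore lies in the span of the matrices $u_jv_j^\top$. The map $\bar{\mathcal R}$ is injective on this span, so $\tilde X=X$.

*Part (b).* For a set $\Omega$ of at most $2k$ flows, let $\Pi_\Omega$ be the orthogonal projector whose kernel is spanned by the columns of $R$ indexed by $\Omega$. By (4), $c(\Pi_\Omega R)\ge c-2k\ge r$. Assume that part (a) holds for each of these finitely many matrices. Assume also the algebraic independence of Appendix C.

Let $(\tilde X,\tilde A)$ be a competing pair, and define $H$ and $\tilde H$ as above.

*Step 1: one slot is generic relative to the competitor.* The field $\mathbb K:=\mathbb F(U,V,\tilde U,\tilde V)$ has transcendence degree at most $2rN$ over $\mathbb F(U,V)$. Hence $\mathbb K(W)$ has transcendence degree at least $rT-2rN>(r-1)T$ over $\mathbb K$. So for some slot $t_0$, the $r$ entries of $w_{t_0}$ are algebraically independent over $\mathbb K$.

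Let $\Omega$ be the union of the supports of $A_{t_0}$ and $\tilde A_{t_0}$. Let $\mathcal B$ be the image under $\bar{\mathcal R}$ of the matrices supported on $\Omega$. Equality of the counts gives

$$Hw_{t_0}\in\operatorname{col}(\tilde H)+\mathcal B.$$

This subspace is defined by linear equations over $\mathbb K$, and $H$ has entries in $\mathbb K$. The entries of $w_{t_0}$ are linearly independent over $\mathbb K$, so every column of $H$ lies in the subspace. Thus

$$H=\tilde H\Gamma+D,$$

where $\Gamma$ is $r\times r$ and the columns of $D$ lie in $\mathcal B$.

*Step 2: the temporal factors agree.* The ingress block of $H$ is $U$, and that of $D$ has at most $2k$ nonzero rows. By (g1), $H-D$ has rank $r$, so $\Gamma$ is invertible.

With $\bar w_t:=\Gamma^{-1}\tilde w_t$, one has $\bar{\mathcal R}(\tilde X_t)=(H-D)\bar w_t$. Equality of the counts becomes

$$H(w_t-\bar w_t)+D\bar w_t=\bar{\mathcal R}(\tilde A_t-A_t).$$

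On at least $N-4k\ge r$ ingress rows, both $D$ and the right-hand side vanish. By (g1), $\bar w_t=w_t$. Therefore

$$\bar{\mathcal R}(X_t-\tilde X_t)=Dw_t=\bar{\mathcal R}(\tilde A_t-A_t)\quad\text{for all }t.\tag{10}$$

*Step 3: reduction to part (a).* Fix an access counter, and let $d^\top$ be its row of $D$. By (a2), $\tilde A$ does not affect this counter on some window $J$ of $r+1$ slots. By (10), $d^\top W_J$ then has entries in $\mathbb F$. Properties (g2) and (g1) give $d=0$.

So $X$ and $\tilde X$ have the same access counts. The columns of $D$ lie in $\mathcal B$, so (10) also gives $\Pi_\Omega\mathcal R(X_t-\tilde X_t)=0$ for all $t$. Part (a), applied to $\Pi_\Omega R$, yields $\tilde X=X$. ∎

## References

[1] M. Mardani and G. B. Giannakis, "Estimating traffic and anomaly maps via network tomography," arXiv:1407.1660, 2014.

[2] Y. Vardi, "Network tomography: Estimating source-destination traffic intensities from link data," *J. Amer. Statist. Assoc.*, vol. 91, 1996.

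[3] H. Singhal and G. Michailidis, "Identifiability of flow distributions from link measurements with applications to computer networks," *Inverse Problems*, vol. 23, 2007.

[4] A. Soule, A. Nucci, R. L. Cruz, E. Leonardi, and N. Taft, "Estimating dynamic traffic matrices by using viable routing changes," *IEEE/ACM Trans. Netw.*, vol. 15, 2007.

[5] Y. Zhang, M. Roughan, N. Duffield, and A. Greenberg, "Fast accurate computation of large-scale IP traffic matrices from link loads," in *Proc. ACM SIGMETRICS*, 2003.

[6] M. Mardani, G. Mateos, and G. B. Giannakis, "Recovery of low-rank plus compressed sparse matrices with application to unveiling traffic anomalies," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[7] E. Acar, D. M. Dunlavy, T. G. Kolda, and M. Mørup, "Scalable tensor factorizations for incomplete data," *Chemometr. Intell. Lab. Syst.*, vol. 106, 2011.

[8] O. Z. Tamin and L. G. Willumsen, "Transport demand model estimation from traffic counts," *Transportation*, vol. 16, 1989.

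[9] S. Ibrahim, X. Fu, and X. Li, "On recoverability of randomly compressed tensors with low CP rank," arXiv:2001.02370, 2020.

[10] P. Breiding, F. Gesmundo, M. Michałek, and N. Vannieuwenhoven, "Algebraic compressed sensing," arXiv:2108.13208, 2021.

[11] P. Shah, N. Rao, and G. Tang, "Optimal low-rank tensor recovery from separable measurements: Four contractions suffice," arXiv:1505.04085, 2015.

[12] L. De Lathauwer, "A link between the canonical decomposition in multilinear algebra and simultaneous matrix diagonalization," *SIAM J. Matrix Anal. Appl.*, vol. 28, 2006.

[13] N. Johnston, B. Lovitz, and A. Vijayaraghavan, "Computing linear sections of varieties: Quantum entanglement, tensor decompositions and beyond," in *Proc. IEEE FOCS*, 2023; arXiv:2212.03851.

[14] J. Dastidar, T. Weicht, and A. S. Wein, "Improving the threshold for finding rank-1 matrices in a subspace," arXiv:2504.17947, 2025.

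[15] L. Chiantini and C. Ciliberto, "Weakly defective varieties," *Trans. Amer. Math. Soc.*, vol. 354, 2002.

[16] I. Domanov and L. De Lathauwer, "Generic uniqueness of a structured matrix factorization and applications in blind source separation," *IEEE J. Sel. Topics Signal Process.*, vol. 10, 2016.

[17] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, vol. 37, 1962.

[18] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, vol. 33, 2005.

[19] H. M. Möller and H. J. Stetter, "Multivariate polynomial equations with multiple zeros solved by matrix eigenproblems," *Numer. Math.*, vol. 70, 1995.

[20] D. Pimentel-Alarcón and R. Nowak, "Random consensus robust PCA," in *Proc. AISTATS*, 2017.

[21] N. Courtois, A. Klimov, J. Patarin, and A. Shamir, "Efficient algorithms for solving overdefined systems of multivariate polynomial equations," in *Proc. EUROCRYPT*, 2000.
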